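# Exact convergence rates for a hidden density in a mixture model with an unbounded background

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded Besov density $f$ is observed through the mixture $\theta h+(1-\theta)f$, where $\theta$ and $h$ are known. Kou and Liang found the minimax $L^p$ risk up to a logarithmic factor, for bounded $h$ and $\theta$ away from one. We give a lower bound for every $(n,\theta,h)$ and an estimator which attains it, up to uniform constants, under a Muckenhoupt condition. Without that condition, we obtain the exact worst-case rate over each $L^r$ ball of backgrounds, $1\le r\le\infty$, for all positive smoothness indices and with all logarithmic factors. A second estimator adapts to the smoothness. It loses a logarithm in one zone, and this loss is shown to be unavoidable.

**AMS subject classifications:** 62G07, 62G20, 62C20

**Keywords:** mixture model; minimax rate; Besov space; $L^p$ risk; Muckenhoupt weight

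## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\Omega=[0,1)^d$ with common density

$$g(x)=\theta h(x)+(1-\theta)f(x). \tag{1}$$

The ratio $\theta\in[0,1)$ and the background density $h$ are known, and the density $f$ is to be estimated. Throughout, $\varepsilon=1-\theta$ and $N=n\varepsilon^2$.

Model (1) arises in multiple testing, where $h$ is the null density and $\theta$ is often close to one [13]. It also describes contaminated data. Chagny et al. [6] studied its pointwise risk with $\theta$ unknown. Liu and Gao [21] and Uppal et al. [24] treated unknown contamination.

For direct observations, Donoho et al. [12] identified the dense and sparse zones of the $L^p$ risk over Besov balls. Delyon and Juditsky [9] and Juditsky [16] refined the logarithmic factors of threshold estimators. Goldenshluger and Lepski [15] found a further zone for bounded densities of low smoothness, and Birgé [3] and Sart [22] considered unbounded densities. These results cannot be applied to $g$, since $h$ need not be smooth.

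The closest work is that of Kou and Liang [19], which extends Kou and Chen [18]. For bounded $h$, $\theta\le c<1$ and $f\in B^s_{\eta,q}$ with $s>d/\eta$, their bound on $\mathbb E\|\hat f-f\|_p^p$ is within $(\ln n)^{3p/2}$ of the classical lower bound. A large background has an effect similar to that of a small design density in regression. There, Gaïffas [14] studied pointwise risk, and Antoniadis et al. [2] found a new elbow in the univariate $L^2$ risk for designs with zeros of a given order. Kerkyacharian and Picard [17] used Muckenhoupt weights for random designs.

We prove three results.

1. The minimax risk of an individual pair $(\theta,h)$ is described by the measure $N\,dx/(\theta h+\varepsilon)$. The lower bound always holds (Theorem 1). It is attained up to constants when this measure has a Muckenhoupt density (Theorem 2).
2. With no assumption on $h$ other than $\|h\|_r\le A$, we find the exact worst-case rate as a function of $N$ (Theorem 3). The case $r=1$ contains every background density. The elbow lies at $p=(2s+d)/(d/\eta+s/r)$, so for finite $r$ it occurs even for Hölder densities.
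3. We determine the price of adaptation over these classes (Theorem 4).

The logarithmic gap in [19] is closed as a special case. The polynomial exponents in that case are the classical ones.

Section 2 introduces the Besov classes and the rate function. The lower bound is proved in Section 3 and the two estimators are studied in Section 4. Section 5 treats some fixed backgrounds.

## 2. Besov space and rate function

Fix $1\le p<\infty$, $\eta,q\in[1,\infty]$, $M,T>1$, an integer $m$ and $0<s<m$. Let $\omega_m(f,t)_\eta$ be the $m$th modulus of smoothness in $L^\eta(\Omega)$, and put

$$\|f\|_{B^s_{\eta,q}}=\|f\|_\eta+\big\|(2^{js}\omega_m(f,2^{-j})_\eta)_{j\ge0}\big\|_{\ell^q}.$$

Let $\mathcal F$ be the set of densities with $f\le M$ and $\|f\|_{B^s_{\eta,q}}\le T$. The minimax risk is

$$\mathcal R_n(\theta,h)=\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}.$$

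Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the fixed parameters and on the numbers $\gamma,K,r,A,\theta_0,p_0$ introduced below. They never depend otherwise on $n,\theta,h$ or $f$. Sums with an infinite exponent are read as suprema.

Let $\mathcal D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$. Let $\mathcal P$ be the space of polynomials of degree less than $m$ in each variable. We use two classical facts.

**Whitney's inequality [10].** For every $j\ge0$,
$$\Big(\sum_{Q\in\mathcal D_j}\inf_{P\in\mathcal P}\|f-P\|_{L^\eta(Q)}^\eta\Big)^{1/\eta}\lesssim\omega_m(f,2^{-j})_\eta .$$

**Remez's inequality [5].** If $Q$ is a cube, $G\subset Q$ and $|G|\ge|Q|/4$, then $\sup_Q|P|\le C(d,m)\sup_G|P|$ for all $P\in\mathcal P$.

### 2.1. The rate function

A *weight* is a measurable function $w$ with $\varepsilon\le w<\infty$ almost everywhere. The natural weight of model (1) is $w_0=\theta h+\varepsilon$. For a weight $w$, define

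$$I(S)=N\int_S\frac{dx}{w(x)},\qquad \Psi_j(a)=2^{-jd}\sum_{Q\in\mathcal D_j}e^{-a^2I(Q)} .$$

Each $\Psi_j$ is strictly decreasing on $[0,\infty)$. Jensen's inequality gives

$$\Psi_{j+1}(a)\ge\Psi_{j+1}(2^{d/2}a)\ge\Psi_j(a)\ge\exp\{-a^22^{-jd}I(\Omega)\}. \tag{2}$$

Put $a_i=4^{-i}$ for $i\ge0$. A *family* consists of finitely many triples $(a_i,v_i,j_i)$ with distinct indices $i$, where $v_i>0$ and $j_i\ge0$ is an integer. A triple represents bumps of height $a_i$, width $2^{-j_i}$ and total volume $v_i$. The family is *admissible* if

$$2^{-j_id}\le v_i\le\Psi_{j_i}(a_i)\ \text{ for all } i,\qquad 
\Big\|\Big(2^{js}\Big(\sum_{i:\,j_i=j}a_i^\eta v_i\Big)^{1/\eta}\Big)_{j\ge0}\Big\|_{\ell^q}\le1. \tag{3}$$

Its *value* is $(\sum_ia_i^pv_i)^{1/p}$. The rate function $\rho(w)$ is the supremum of the values of admissible families.

**Lemma 1.** *Suppose that $C\ge1$, that $C^{-1}2^{-j_id}\le v_i\le C\Psi_{j_i}(a_i/C)$ for all $i$, and that the norm in (3) is at most $C$. Then the value of the family is at most $C'\rho(w)$, where $C'$ depends only on $C,d,s,p$.*

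*Proof.* Choose integers $j'$ and $i'$ with $2^{j'd}\ge C^2$ and $4^{i'}\ge C2^{j's}$. By (2), the triples $(a_{i+i'},v_i/C,j_i+j')$ form an admissible family. □

Write $w_Q=|Q|/\int_Qw^{-1}$ for the harmonic mean of $w$ on $Q$. We call $w$ *regular*, with constants $\gamma\in(0,1]$ and $K$, if

$$\frac1{|Q|}\int_Qw^\gamma\le Kw_Q^\gamma\quad\text{for every dyadic cube }Q. \tag{4}$$

This is the dyadic Muckenhoupt condition $A_{1+1/\gamma}$ for $1/w$. The next proof uses the standard stopping-time argument for such weights [7].

**Lemma 2.** *If $w$ is regular and $\Psi_j(a)\le1/e$, then $\Psi_j(\lambda a)\lesssim\lambda^{-2\gamma}\Psi_j(a)$ for all $\lambda\ge1$.*

*Proof.* Let $\phi=4a^2\sum_{Q\in\mathcal D_j}I(Q)1_Q$ and $F(t)=|\{\phi<t\}|$. Denote the arithmetic mean over $R$ by $\langle\cdot\rangle_R$. Since $\int e^{-\phi/4}\le1/e$, we have $\langle\phi\rangle_\Omega\ge1$.

The function $\phi$ is a multiple of the level-$j$ average of $1/w$. For a dyadic cube $R$ of level at most $j$, Jensen's inequality and (4) therefore give $\langle\phi^{-\gamma}\rangle_R\le K\langle\phi\rangle_R^{-\gamma}$. Hence

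$$|R\cap\{\phi<t\}|\le K(t/\langle\phi\rangle_R)^\gamma|R|. \tag{5}$$

Let $u\ge1$. If $t\le\langle\phi\rangle_\Omega$, the maximal dyadic cubes $R$ with $\langle\phi\rangle_R<t$ cover $\{\phi<t\}$, and their parents have mean at least $t$. Applying (5) to the parent gives $|R\cap\{\phi<t/u\}|\le2^dKu^{-\gamma}|R|$. Markov's inequality gives $|R\cap\{\phi<2t\}|\ge|R|/2$.

If $t>\langle\phi\rangle_\Omega$, then $F(2t)\ge1/2$ and $F(t/u)\le K(t/u)^\gamma$. In both cases $F(t/u)\lesssim u^{-\gamma}(1+t)^\gamma F(2t)$. Thus

$$\Psi_j(2\sqrt u\,a)=\int_0^\infty e^{-t}F(t/u)\,dt\lesssim u^{-\gamma}\int_0^\infty e^{-t/2}F(2t)\,dt=2u^{-\gamma}\Psi_j(a).$$

This covers $\lambda\ge2$. For $\lambda<2$, use monotonicity. □

Every background has a regular majorant, by a construction of Coifman and Rochberg [8]. Let $\mathcal M$ be the dyadic maximal operator on $\Omega$.

**Lemma 3.** *The weight $\bar w=(\mathcal M\sqrt{1+h})^2$ is regular with $\gamma=1/4$ and $K=2$. Moreover, $\bar w\ge1+h\ge w_0$ almost everywhere, and $\|\bar w\|_r\le4\|1+h\|_r$ for $1\le r\le\infty$.*

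*Proof.* Put $\phi=\sqrt{1+h}$. Let $c_Q$ be the largest mean of $\phi$ over a dyadic cube containing $Q$. Then $\bar w\ge c_Q^2$ on $Q$. The weak $(1,1)$ inequality gives $|Q\cap\{\mathcal M\phi>\lambda c_Q\}|\le|Q|/\lambda$ for $\lambda\ge1$. Integrating, $\langle\bar w^{1/4}\rangle_Q\le2c_Q^{1/2}\le2\bar w_Q^{1/4}$. The other claims follow from Lebesgue's differentiation theorem and Doob's inequality in $L^{2r}$. □

### 2.2. Evaluation on Lebesgue balls

For $1\le r\le\infty$ and $A>1$, let $\mathcal H_r$ be the set of densities with $\|h\|_r\le A$. Define

$$\alpha=\frac{s}{2s+d},\qquad \sigma=\Big(s-\frac d\eta\Big)_+,\qquad \frac1{p_c}=\frac{1-2\alpha}{\eta}+\frac\alpha r,$$

$$\delta=\begin{cases}\dfrac{\sigma+d/p}{2\sigma+d+d/r},& s\ge d/\eta,\\[2mm] \alpha p_c/p,& s<d/\eta,\end{cases}\qquad 
\ell=\begin{cases}(1-2\alpha)\big(\frac1\eta-\frac1q\big)_+,&\eta\ne2r,\\ 0,&\eta=2r.\end{cases}$$

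The exponent $\delta$ is an increasing affine function of $1/p$, and it equals $\alpha$ at $p=p_c$. Put $N_r=N$ for $r<\infty$ and $N_\infty=N/\ln N$. Set

$$\varphi_N=\begin{cases}N^{-\alpha},&p<p_c,\\ N_r^{-\alpha}(\ln N)^{\ell},&p=p_c,\\ N_r^{-\delta},&p>p_c.\end{cases} \tag{6}$$

Statements involving $\varphi_N$ are made for $N$ larger than a constant.

**Lemma 4.** *(i) If $\|w\|_r\lesssim1$, then $\rho(w)\lesssim\varphi_N$.*

*(ii) If $r=\infty$ or $\theta\ge\theta_0>0$, then some $h\in\mathcal H_r$ satisfies $\rho(w_0)\gtrsim\varphi_N$. For $r=\infty$ one can take $h\equiv1$.*

*Proof.* For a triple, put $y_i=Na_i^22^{-j_id}$, $B_i=2^{j_is}a_iv_i^{1/\eta}$ and $H_i=y_iv_i^{1/r}$. Direct calculation gives

$$a_iv_i^{1/p_c}=N^{-\alpha}B_i^{1-2\alpha}H_i^\alpha. \tag{7}$$

*The proof of (i).* Take an admissible family, so that $B_i\le1$ and $v_i\le1$. We have $a_i^pv_i\le\min(a_i,2^{-j_is})\le a_i^{1/2}2^{-j_is/2}$. For a large constant $C$, the triples with $j_i>C\ln N$ therefore contribute $O(N^{-p})$ to $\sum a_i^pv_i$. We discard them.

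Let $\Phi(y)=\int_\Omega e^{-y/w}$. By Jensen's inequality, $v_i\le\Phi(y_i)$. All $y_i$ lie in $Y=\{2^lN:l\in\mathbb Z\}$. For $r<\infty$, summing under the integral gives

$$\sum_{y\in Y}y^r\Phi(y)\lesssim\int w^r\lesssim1. \tag{8}$$

For $r=\infty$ we have $2^{-j_id}\le e^{-cy_i}$, so $y_i\lesssim\ln N$. In both cases $H_i\lesssim N/N_r$. Now (7) gives the first bound in

$$a_iv_i^{1/p_c}\lesssim N_r^{-\alpha},\qquad a_i\lesssim N_r^{-\sigma/(2\sigma+d+d/r)}. \tag{9}$$

For the second, note that $v_i\ge2^{-j_id}$ yields $a_i\le2^{-j_i\sigma}$ and $a_i^2\lesssim2^{j_i(d+d/r)}/N_r$.

If $p<p_c$, we may assume $r<\infty$, since otherwise $r$ can be replaced by a large finite number. Then
$$\sum_i a_i^pv_i\lesssim\sum_ia_i^p\min\{1,(N^{-\alpha}/a_i)^{p_c}\}\lesssim N^{-\alpha p}.$$

If $p>p_c$, then (9) gives $\sum a_i^pv_i\lesssim N_r^{-\alpha p_c}\max_ia_i^{p-p_c}\lesssim N_r^{-\delta p}$.

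Let $p=p_c$. We claim that

$$\sum_ia_i^pv_i\lesssim N_r^{-\alpha p}\|(B_i)\|_{\ell^\eta}^{(1-2\alpha)p}. \tag{10}$$

For $r=\infty$ this follows from (7), because $(1-2\alpha)p=\eta$. For $r<\infty$, consider the indices with $y_i=y$. They satisfy $B_i=(N/y)^{s/d}a_i^{1/(1-2\alpha)}v_i^{1/\eta}$. Let $\bar B_y$ be the largest of these $B_i$, and define $\bar a$ by $\bar B_y=(N/y)^{s/d}\bar a^{1/(1-2\alpha)}\Phi(y)^{1/\eta}$. Then

$$v_i\le\Phi(y)\min\{1,(\bar a/a_i)^{\eta/(1-2\alpha)}\},$$

where for $\eta=\infty$ no index has $a_i>\bar a$. Since $\eta/(1-2\alpha)>p$,

$$\sum_{i:\,y_i=y}a_i^pv_i\lesssim\bar a^p\Phi(y)=N^{-\alpha p}\bar B_y^{(1-2\alpha)p}\big(y^r\Phi(y)\big)^{\alpha p/r}.$$

As $(1-2\alpha)p/\eta+\alpha p/r=1$, Hölder's inequality and (8) prove (10).

Only $O(\ln N)$ levels remain, so (3) gives $\|(B_i)\|_{\ell^\eta}\lesssim(\ln N)^{(1/\eta-1/q)_+}$. This settles the case $\eta\neq2r$. If $\eta=2r$, then $p=\eta=2r$. By (3) and (8), level $j$ contributes at most $C\min\{2^{-jsp},(2^{jd}/N)^{p/2}\}$. The sum over $j$ is $O(N^{-\alpha p})$.

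*The proof of (ii).* It suffices to find a family of value $\gtrsim\varphi_N$ with $2^{-j_id}\le v_i\le1$, with bounded norm in (3), and with

$$\sum_iH_i^r\lesssim1\quad(r<\infty),\qquad y_i\lesssim\ln(e/v_i)\quad(r=\infty). \tag{11}$$

Indeed, for $r=\infty$ take $h\equiv1$. Then $\Psi_{j_i}(a_i/C)=e^{-y_i/C^2}$, and Lemma 1 applies.

For $r<\infty$, let $S_i$ be a union of cubes of $\mathcal D_{j_i}$ with $v_i\le|S_i|\le2v_i$. The function $\phi=\max_iy_i1_{S_i}$ satisfies $\|\phi\|_r\lesssim1$. For a small $c$, the density $h=1+c(\phi-\int\phi)$ belongs to $\mathcal H_r$, and $w_0\ge\theta_0cy_i$ on $S_i$. Thus $\Psi_{j_i}(a_i)\gtrsim v_i$, and Lemma 1 applies again.

Except when $p=p_c$ and $\ell>0$, one triple is enough:

| Case | Level $j$ | Height $a$ | Volume $v$ |
|---|---|---|---|
| $p<p_c$ | $2^{j(2s+d)}\asymp N$ | $\asymp2^{-js}$ | $1$ |
| $p\ge p_c,\ s\ge d/\eta$ | $2^{j(2\sigma+d+d/r)}\asymp N_r$ | $\asymp2^{-j\sigma}$ | $2^{-jd}$ |
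| $p\ge p_c,\ s<d/\eta$ | $2^{j(d+s\eta/r)}\asymp N_r$ | $1$ | $2^{-js\eta}$ |

In each row $B\asymp1$. In the first row $H\asymp1$ and the value is $\asymp N^{-\alpha}$. In the others $H\asymp N/N_r$, $v\le N^{-c}$ and the value is $\asymp N_r^{-\delta}$.

Finally let $p=p_c$ and $\ell>0$. Then $\eta\ne2r$, so $p\ne\eta$. Put $B=(\ln N)^{-1/q}$ and $H=(N/N_r)(\ln N)^{-1/r}$. Fix a small $\zeta>0$ and use the $\asymp\ln N$ heights $a_i\in[N^{-\alpha+\zeta},N^{-\alpha+2\zeta}]$. Set

$$v_i=(N^{-\alpha}B^{1-2\alpha}H^\alpha/a_i)^p,$$

and let $j_i$ be the least integer with $B_i\ge B$. Then $B_i\asymp B$, and $H_i\le H$ by (7).

For large $N$ we have $N^{-3\zeta p}\le v_i\le N^{-\zeta p/2}$ and $2^{j_is}\ge BN^{\alpha-2\zeta}$. Hence (11) holds, and $v_i\ge2^{-j_id}$ if $\zeta$ is small. Before rounding, $2^{j_is}$ is proportional to $a_i^{p/\eta-1}$. Each level is thus used a bounded number of times, and the norm in (3) is bounded. The value is of order $(\ln N)^{1/p}N^{-\alpha}B^{1-2\alpha}H^\alpha=\varphi_N$. □

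## 3. Lower bound estimation

In this section $w=w_0$. Fix a smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$, $|\psi|\le1$ and $|\{|\psi|=1\}|\ge1/2$. Let $\psi_Q$ be its copy on $Q$, with the same height.

Given an admissible family, put $k_i=\lfloor2^{j_id}v_i\rfloor\ge1$. Let $\Xi$ be the set of arrays $\xi_{i,Q}\in\{0,1\}$, $Q\in\mathcal D_{j_i}$, such that $\sum_Q\xi_{i,Q}\le k_i$ for each $i$. Define

$$f_\xi=1+c_0\sum_{i,Q}a_i\xi_{i,Q}\psi_Q ,$$

and let $P_\xi$ be the corresponding law of the sample.

**Lemma 5.** *For a small constant $c_0$, all $f_\xi$ belong to $\mathcal F$, and*

$$\|f_\xi-f_{\xi'}\|_p^p\asymp\sum_{i,Q}a_i^p|Q|\,|\xi_{i,Q}-\xi'_{i,Q}|. \tag{12}$$

*If $\xi$ and $\xi'$ differ only at $(i,Q)$, then every event $\mathcal E$ satisfies*

$$P_{\xi'}(\mathcal E)^2\le e^{a_i^2I(Q)}P_\xi(\mathcal E). \tag{13}$$

*Proof.* A sum of distinct heights is at most $4/3$ of the largest one. Thus $f_\xi$ is a density with $1/2\le f_\xi\le M$ when $c_0$ is small.

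Let $F_j$ be the sum of the level-$j$ bumps, and let $V_j=(\sum_{j_i=j}a_i^\eta v_i)^{1/\eta}$. By the same observation, $\|F_j\|_\eta\lesssim c_0V_j$, and the derivatives of order $m$ have norm $\lesssim c_02^{jm}V_j$. Therefore

$$2^{ls}\omega_m(f_\xi,2^{-l})_\eta\lesssim c_0\sum_j\min\{2^{(l-j)s},2^{(j-l)(m-s)}\}\,2^{js}V_j .$$

Young's convolution inequality and (3) give $\|f_\xi\|_{B^s_{\eta,q}}\le1+Cc_0\le T$.

Let $U_i$ be the union of the cubes with $\xi_{i,Q}\ne\xi'_{i,Q}$. The upper bound in (12) follows from $|f_\xi-f_{\xi'}|\le\frac43c_0\max_ia_i1_{U_i}$. On the part of $U_i\setminus\bigcup_{l<i}U_l$ where $|\psi_Q|=1$, the difference is at least $\frac23c_0a_i$. These parts are disjoint, and

$$\sum_ia_i^p\Big(\frac{|U_i|}2-\sum_{l<i}|U_l|\Big)\ge\Big(\frac12-\frac13\Big)\sum_ia_i^p|U_i| .$$

This proves (12).

Finally, $\theta h+\varepsilon f_\xi\ge w_0/2$. The $\chi^2$ divergence for one observation is therefore at most $2c_0^2a_i^2I(Q)/n$. If $2c_0^2\le1$, then $1+\chi^2(P_{\xi'},P_\xi)\le e^{a_i^2I(Q)}$, and (13) follows from the Cauchy–Schwarz inequality. □

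**Theorem 1.** *For every $n\ge1$, $\theta\in[0,1)$, density $h$ and estimator $\hat f$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p\gtrsim\rho(w_0).$$

**Remark 1.** The proof follows Assouad's method [23], with unequal prior probabilities. A bump is placed on $Q$ with probability proportional to $e^{-a^2I(Q)}$, so the bumps concentrate where the background hides them.

*Proof.* Fix a nonempty admissible family with value $V$. Put

$$\pi_{i,Q}=\frac{k_i\,e^{-a_i^2I(Q)}}{2\cdot2^{j_id}\Psi_{j_i}(a_i)}\le\frac12e^{-a_i^2I(Q)} .$$

Then $\sum_Q\pi_{i,Q}=k_i/2$. Draw independent Bernoulli variables $\xi_{i,Q}$ with these means, and condition on $\xi\in\Xi$. The rows remain independent. Let $\hat\xi$ minimize $\|\hat f-f_\xi\|_p$ over $\Xi$.

Fix $(i,Q)$ and consider the event $\sum_{Q'\ne Q}\xi_{i,Q'}\le k_i-1$. By Markov's inequality it has probability at least $1/2$ before conditioning. It implies the constraint on row $i$, so conditioning cannot decrease its probability.

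On this event, given all other coordinates, $\xi_{i,Q}$ is still Bernoulli with mean $\pi=\pi_{i,Q}$. Let $P_0,P_1$ be the two sample laws, and let $t=P_1(\hat\xi_{i,Q}=1)$. By (13), $P_0(\hat\xi_{i,Q}=1)\ge2\pi t^2$. The conditional error probability is thus at least $\pi(t^2+1-t)\ge\pi/2$. Hence $\Pr(\hat\xi_{i,Q}\ne\xi_{i,Q})\ge\pi_{i,Q}/4$, and (12) gives

$$\mathbb E\|f_{\hat\xi}-f_\xi\|_p^p\gtrsim\sum_ia_i^p2^{-j_id}k_i\gtrsim V^p .$$

By (12) we also always have $\|f_{\hat\xi}-f_\xi\|_p\lesssim V$. It follows that $\mathbb E\|f_{\hat\xi}-f_\xi\|_p\gtrsim V$. Since $\|f_{\hat\xi}-f_\xi\|_p\le2\|\hat f-f_\xi\|_p$, the theorem follows. □

## 4. Upper bound estimations

### 4.1. Minimax estimator

Let $w\ge w_0$ be a regular weight. The variance of an empirical wavelet coefficient involves an arithmetic mean of $h$, whereas Theorem 1 involves harmonic means. For this reason we fit polynomials using only the less noisy half of each cube.

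Let $G_Q$ be the part of $Q$ where $w$ does not exceed a median of $w$ on $Q$. Let $(P_{Q,l})_l$ be an orthonormal basis of $\mathcal P$ in $L^2(G_Q,dx/|Q|)$. By Chebyshev's inequality, $|P_{Q,l}|\le2$ on a subset of measure at least $|Q|/4$. Remez's inequality then bounds $P_{Q,l}$ on $Q$ by a constant depending only on $d$ and $m$. Define

$$\Pi_Qf=1_Q\sum_l\frac{P_{Q,l}}{|Q|}\int_{G_Q}P_{Q,l}f,\qquad D_Qf=\sum_{R\text{ child of }Q}\Pi_Rf-\Pi_Qf .$$

For $Q=\Omega$, the term $\Pi_\Omega f$ is omitted from $D_Qf$. Write $b_Q=\|D_Qf\|_\infty$.

**Lemma 6.** *For $f\in\mathcal F$, we have $f=\sum_j\sum_{Q\in\mathcal D_j}D_Qf$ almost everywhere, and*

$$\Big\|\Big(2^{js}\Big\|\sum_{Q\in\mathcal D_j}b_Q1_Q\Big\|_\eta\Big)_j\Big\|_{\ell^q}\lesssim1,\qquad b_Q\le\min\{C_0,C_0'2^{-j\sigma}\}\quad(Q\in\mathcal D_j). \tag{14}$$

*Here $C_0$ depends only on $d,m,M$.*

*Proof.* The operator $\Pi_Q$ reproduces $\mathcal P$ on $Q$, and $\|\Pi_Qf\|_\infty\lesssim|Q|^{-1}\int_Q|f|$. The series telescopes and therefore converges to $f$ at Lebesgue points. The same facts give $b_Q\le C_0$ and, for $Q\ne\Omega$,
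$$b_Q\lesssim|Q|^{-1/\eta}\inf_{P\in\mathcal P}\|f-P\|_{L^\eta(Q)}.$$
Whitney's inequality gives the first bound in (14), which implies $b_Q\lesssim2^{-j(s-d/\eta)}$. □

In $D_Qf$, replace each integral $\int\phi f$ by its unbiased estimator

$$\frac1\varepsilon\Big(\frac1n\sum_{i=1}^n\phi(X_i)-\theta\int\phi h\Big).$$

For $Q\in\mathcal D_j$, truncate the resulting function pointwise to $[-\beta_j,\beta_j]$ and call it $\hat D_Q$. The number $\beta_j$ will be either $C_0$ or $\min\{C_0,C_0'2^{-j\sigma}\}$. By (14), truncation does not increase the error. Put $Y_Q=\|\hat D_Q\|_\infty$ and $Z_Q=\|\hat D_Q-D_Qf\|_\infty$.

For a quantity indexed by $\mathcal D_j$, a star denotes decreasing rearrangement. Thus $Y^*_{j,k}$ is the $k$th largest $Y_Q$, and it is zero for $k>2^{jd}$. Ties are broken in a fixed order.

Let $m_0=2(2^d+1)m^d$ and $C_1=2em_0$. For $1\le k\le2^{jd}$, define $t_{j,k}>0$ and $\tau_{j,k}>0$ by

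$$2^{jd}\Psi_j(t_{j,k})=k/C_1,\qquad \tau_{j,k}^{-2}=\min\{I(S):S\text{ is a union of }k\text{ cubes of }\mathcal D_j\}.$$

Both decrease in $k$. Jensen's inequality on a minimizing union gives $k/C_1\ge k\exp\{-t_{j,k}^2/(k\tau_{j,k}^2)\}$. Hence

$$\sqrt k\,\tau_{j,k}\le t_{j,k}. \tag{15}$$

Given $L\ge0$, set $\lambda_{j,k}=\kappa\max\{t_{j,k},\sqrt L\,\tau_{j,k}\}$, with $\kappa$ as in Lemma 7 below. *Keep* the cube with the $k$th largest $Y_Q$ if and only if

$$Y^*_{j,k}>2\lambda_{j,\lceil k/2\rceil}. \tag{16}$$

The estimator is the sum of $\hat D_Q$ over all kept cubes, truncated to $[0,M]$.

Rank-dependent thresholds are familiar from Abramovich et al. [1]. The idea of bounding the error deterministically by both the signal and the noise comes from Donoho et al. [11].

**Lemma 7.** *There is $\kappa\ge2C_0$, depending only on $d,m,M,\gamma,K$, with the following property. Let $x_j$ be the least $x\ge0$ such that*
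$$Z^*_{j,k}\le\kappa\max\{t_{j,k},\sqrt x\,\tau_{j,k}\}\quad\text{for all }k.$$
*Then $\Pr(x_j>x)\le e^{-x}$. If $2^{jd}\ge I(\Omega)$, then $x_j=0$ and no cube of level $j$ is kept.*

*Proof.* Write $W(\phi)=\sum_i(\phi(X_i)-\mathbb E\phi(X_i))$. By construction,
$$Z_Q\le\max_{l\le m_0}\frac{W(\phi_{Q,l})}{n\varepsilon|Q|}.$$
Here the $\phi_{Q,l}$ are the bounded functions $\pm CP_{R,l'}1_{G_R}$, with $R$ equal to $Q$ or to one of its children. By Markov's inequality and (4), $w\le(2^{d+1}K)^{1/\gamma}w_Q$ on each such $G_R$. Since $g\le Mw$, we get $\int\phi_{Q,l}^2g\lesssim w_Q|Q|$.

Take $a\le1$, a union $S$ of $k$ cubes of $\mathcal D_j$, and one index $l(Q)$ for each of these cubes. Set
$$\phi=\sum_{Q\subset S}\frac{a\varepsilon}{w_Q}\phi_{Q,l(Q)}.$$
The supports are disjoint and $w_Q\ge\varepsilon$, so $|\phi|\lesssim1$. Using $I(Q)=N|Q|/w_Q$, we obtain

$$\ln\mathbb Ee^{W(\phi)}\le n\int(e^\phi-1-\phi)g\le Cn\int\phi^2g\le C'a^2I(S).$$

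If $W(\phi_{Q,l(Q)})>\kappa an\varepsilon|Q|$ for all these cubes, then $W(\phi)>\kappa a^2I(S)$. For $\kappa\ge C'+2$, Chernoff's bound gives

$$\Pr(Z_Q>\kappa a\text{ for all }Q\subset S)\le m_0^ke^{-2a^2I(S)} .$$

This also holds for $a>1$, because $Z_Q\le2C_0\le\kappa$.

Now take $a=\max\{t_{j,k},\sqrt x\,\tau_{j,k}\}$, so that $2a^2I(S)\ge x+t_{j,k}^2I(S)$. Summing over $S$,

$$\Pr(Z^*_{j,k}>\kappa a)\le e^{-x}\frac{\big(m_02^{jd}\Psi_j(t_{j,k})\big)^k}{k!}\le e^{-x}2^{-k}.$$

Summing over $k$ proves the first claim. If $2^{jd}\ge I(\Omega)$, then (2) gives $\Psi_j(1)\ge1/e$, so all $t_{j,k}$ exceed one. The last claim follows since $Y_Q,Z_Q\le\kappa$. □

The error on $Q$ is $E_Q=Z_Q$ if $Q$ is kept, and $E_Q=b_Q$ otherwise.

**Lemma 8.** *At each level, omitting the index $j$, we have $E^*_{3k-2}\le Z_k^*+2\lambda_k$. If $Z^*_k\le\lambda_k$ for all $k\ge k_0$, then*
$$E^*_{3k-2}\le3\min\{b_k^*,\lambda_k\}\quad\text{for all }k\ge k_0.$$

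*Proof.* We use the inequality $(u+v)^*_{k+l-1}\le u_k^*+v_l^*$. Write $Y=Y'+Y''$, where $Y'$ is supported on the kept cubes and $Y''$ on the others. The triangle inequality gives $E\le Z+Y''$, $E\le b+Y'$ and $Y\le b+Z$.

A nonzero entry of rank $2k-1$ in $Y'$ or $Y''$ has some rank $l\ge2k-1$ in $Y$. Put $k'=\lceil l/2\rceil\ge k$.

For $Y''$, rule (16) gives $Y_l^*\le2\lambda_{k'}\le2\lambda_k$. This proves the first claim.

For $Y'$ and $k\ge k_0$, we have $Y_l^*\le b^*_{k'}+Z^*_{k'}\le b_k^*+Y_l^*/2$. Thus $(Y')^*_{2k-1}\le2b_k^*$ and $E^*_{3k-2}\le3b_k^*$. Together with the first claim, this proves the second. □

Call the $l$th largest error of level $j$ *ordinary* if

$$E^*_{j,l}\le3\min\{b^*_{j,k},\kappa t_{j,k}\},\qquad k=\lceil l/3\rceil, \tag{17}$$

and *exceptional* otherwise. Let $u_j$ and $u_j'$ be the sums of $E_Q1_Q$ over the ordinary and the exceptional cubes of level $j$. The next lemma adds up the levels without a logarithmic loss.

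**Lemma 9.** *For every sample, the estimator satisfies $\|\hat f-f\|_p\lesssim\rho(w)+\sum_j\|u_j'\|_p$.*

*Proof.* Put $U_J=\sum_{j\ge J}u_j$. By Lemma 6, $|\hat f-f|\le M\min(1,U_0)+\sum_ju_j'$ almost everywhere. It remains to show that $\|\min(1,U_0)\|_p\lesssim\rho(w)$.

By (14), (17) and Young's inequality,

$$\big\|(2^{Js}\|U_J\|_\eta)_J\big\|_{\ell^q}\lesssim1. \tag{18}$$

An ordinary error of rank $l$ can exceed $a$ only if $t_{j,\lceil l/3\rceil}>a/(3\kappa)$. Therefore

$$|\{u_j>a\}|\le3C_1\Psi_j(a/(3\kappa)). \tag{19}$$

Let $v_i=|\{U_0>a_i\}|$ and $\Sigma=\sum_{i\ge0}a_i^pv_i<\infty$. Then $\|\min(1,U_0)\|_p^p\le4^p\Sigma$. Call $i$ *relevant* if $v_i>0$ and $v_i\ge4^{-p}v_{i+1}/2$. Any other index satisfies $a_i^pv_i\le a_{i+1}^pv_{i+1}/2$. So the relevant indices contribute at least $\Sigma/2$.

Define $c_1$ by $3\kappa c_1\sum_{l\ge0}2^{-ld/4}=1/2$, and let $c_2\le1/e$ be a small constant. For relevant $i$, let $j_i$ be the least $j\ge0$ such that

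$$2^{-jd}\le v_{i+1}\quad\text{and}\quad\Psi_j(c_1a_i)\ge c_2v_i. \tag{20}$$

It exists by (2). We claim that the set $S=\{\sum_{j<j_i}u_j>a_i/2\}$ has measure at most $v_i/2$. This is clear if $j_i=0$. Otherwise one of the conditions in (20) fails at $J=j_i-1$.

The set $S$ is a union of cubes of $\mathcal D_J$ and lies in $\{U_0>a_{i+1}\}$. If the first condition fails, $S$ is therefore empty. If the second fails, then (19), (2) and Lemma 2 give

$$|S|\le3C_1\sum_{l=0}^J\Psi_{J-l}(c_1a_i2^{-ld/4})\le3C_1\sum_{l\ge0}\Psi_J(c_1a_i2^{ld/4})\le C\Psi_J(c_1a_i)\le Cc_2v_i .$$

The claim follows when $c_2$ is small enough.

Consequently $v_i\le2|\{U_{j_i}>a_i/2\}|$ for relevant $i$. Since the heights form a geometric sequence,

$$\Big(\sum_{i\text{ relevant},\ j_i=J}a_i^\eta v_i\Big)^{1/\eta}\lesssim\|U_J\|_\eta .$$

By (18), (20) and the definition of relevance, each finite set of relevant triples $(a_i,v_i,j_i)$ satisfies the assumptions of Lemma 1. Hence $\Sigma\lesssim\rho(w)^p$. □

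Let $\hat f^{\min}$ be the estimator with $L=0$ and $\beta_j=\min\{C_0,C_0'2^{-j\sigma}\}$.

**Theorem 2.** *For every $n\ge1$, $\theta\in[0,1)$, density $h$ and regular weight $w\ge w_0$,*

$$\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f^{\min}-f\|_p^p\big)^{1/p}\lesssim\rho(w).$$

*In particular, if $w_0=\theta h+1-\theta$ is regular, then $\mathcal R_n(\theta,h)\asymp\rho(w_0)$.*

**Theorem 3.** *Let $1\le r\le\infty$, and assume $\theta\ge\theta_0>0$ if $r<\infty$. With $N=n(1-\theta)^2$ and $\varphi_N$ given by (6),*

$$\sup_{h\in\mathcal H_r}\mathcal R_n(\theta,h)\asymp\varphi_N .$$

**Remark 2.** A finite $r$ changes the rate in three ways. The elbow moves to a smaller $p$, the rate beyond it is polynomially slower, and the logarithm in the sparse zone disappears. For example, let $d=s=r=1$ and $\eta=\infty$. The rate is $N^{-1/3}$ for $p\le3$ and $N^{-(1+1/p)/4}$ for $p>3$. With a bounded background it is $N^{-1/3}$ for every $p$.

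**Remark 3.** Theorem 3 assumes no regularity of $h$. For an individual background that violates (4), we obtain $\rho(w_0)\lesssim\mathcal R_n(\theta,h)\lesssim\rho(\bar w)$. We do not claim that these two bounds always agree.

*Proof of Theorem 2.* Write $t_j=t_{j,1}$. By (15), $Z^*_{j,k}\le\kappa t_{j,k}=\lambda_{j,k}$ for $k\ge x_j$. Lemma 8 then shows that level $j$ has at most $3x_j$ exceptional errors. Each of them is at most
$$\min\{2\beta_j,\ Z^*_{j,1}+2\kappa t_j\}\lesssim(1+\sqrt{x_j})\min\{2^{-j\sigma},t_j\}.$$
By Lemmas 7 and 9 and Minkowski's inequality, it suffices to prove

$$\sum_j2^{-jd/p}\min\{2^{-j\sigma},t_j\}\lesssim\rho(w). \tag{21}$$

From (2) we get $t_{j+1}\ge2^{d/2}t_j$. Let $j_*$ be the first level with $t_j\ge2^{-j\sigma}$. In the triples below, heights are rounded down to a power of four.

Lemma 1 applies to the single triple $(2^{-j_*\sigma},2^{-j_*d},j_*)$. This bounds the geometric sum over $j\ge j_*$ in (21).

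For $j<j_*$, put $l=\lfloor(j_*-1-j)d/(2s+d)\rfloor$. Then
$$t_j\le2^{-(j_*-1-j)d/2}t_{j_*-1}\le2^{-l(2s+d)/2}2^{-j\sigma}.$$
So the triple $(2^{ld/2}t_j,2^{-jd},j+l)$ has height at most one, and its norm in (3) is at most one. By (2), $\Psi_{j+l}(2^{ld/2}t_j)\ge2^{-jd}/C_1$. Lemma 1 gives $2^{-jd/p}t_j\lesssim2^{-ld/2}\rho(w)$. Summing over $j<j_*$ proves (21). □

*Proof of Theorem 3.* For the upper bound, apply Theorem 2 with the weight $\bar w$ of Lemma 3, and use Lemma 4(i). The lower bound follows from Theorem 1 and Lemma 4(ii). □

### 4.2. Adaptive estimator

Fix $p_0\ge1$. Let $\hat f^{\rm ad}$ be the estimator with $w=\bar w$, $\beta_j=C_0$ and $L=p_0\ln N$. It uses $\theta,h,m,M,p_0$, and it does not depend on $s,\eta,q,T,p,r,A$. Consider the zone

$$r<\infty,\qquad s\ge d/\eta,\qquad p\ge p_c. \tag{22}$$

Put $\varphi_N^{\rm ad}=(\ln N/N)^\delta$ in this zone, and $\varphi_N^{\rm ad}=\varphi_N$ outside it.

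**Theorem 4.** *(i) For all $0<s<m$, $\eta,q,r\in[1,\infty]$, $1\le p\le p_0$ and $\theta\in[0,1)$,*

$$\sup_{h\in\mathcal H_r}\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f^{\rm ad}-f\|_p^p\big)^{1/p}\lesssim\varphi_N^{\rm ad}.$$

*(ii) Assume (22) and $\theta\ge\theta_0>0$. There are backgrounds $h_N\in\mathcal H_r$ with the following property. For each $\zeta>0$ and all large $N$, an estimator whose risk at $f\equiv1$ satisfies $\mathbb E\|\hat f-1\|_p\le N^{-\delta-\zeta}$ must have*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p\ge c(\zeta)(\ln N/N)^\delta .$$

**Remark 4.** In zone (22) we have $\delta\le\alpha<1/2$, and both exponents increase strictly with $s$. An estimator that attains (6), even up to logarithms, for one larger smoothness therefore satisfies the hypothesis of (ii). So the loss in (i) cannot be avoided. This is the phenomenon found by Lepski [20] in pointwise estimation, and the proof of (ii) follows the two-point argument of [20] and Brown and Low [4].

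*Proof. The proof of (i).* In zone (22) we have $\ell\le(1-2\alpha)/\eta\le\alpha$. Thus $\varphi_N\le\varphi_N^{\rm ad}$ in all cases, and Lemmas 3 and 4 give $\rho(\bar w)\lesssim\varphi_N^{\rm ad}$.

Since $\bar w\ge1$, we have $I(\Omega)\le N$. By Lemma 7, the probability that some $x_j$ exceeds $L$ is $O(N^{-p_0}\ln N)$. The loss is at most $M$, so this event is negligible.

Outside this event, Lemma 8 applies with $k_0=1$. An exceptional error of rank $l$, with $k=\lceil l/3\rceil$, must then satisfy $\sqrt L\,\tau_{j,k}>t_{j,k}$. Hence $k<L$ by (15), and the error is at most $3\min\{b^*_{j,k},\kappa\sqrt L\,\tau_{j,k}\}$.

Put $v=k2^{-jd}$ and $\nu=(1+1/r)/2$. By (14), $b^*_{j,k}\lesssim\min\{1,2^{-js}v^{-1/\eta}\}$. The Cauchy–Schwarz and Hölder inequalities give
$$I(S)\ge N|S|^2\Big/\int_S\bar w\gtrsim N|S|^{2\nu},$$
so $\tau_{j,k}\lesssim N^{-1/2}v^{-\nu}$. Grouping the ranks into dyadic blocks, we obtain $\sum_j\|u_j'\|_p\lesssim\Delta_p$, where

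$$\Delta_p=\sum_k\sum_vv^{1/p}\min\big\{1,\ k^{-s/d}v^{s/d-1/\eta},\ (L/N)^{1/2}v^{-\nu}\big\}.$$

Here $k$ and $v$ run over the powers of two with $1\le k<L$ and $v\le1$. By Lemma 9, it remains to show that $\Delta_p\lesssim\varphi_N^{\rm ad}$.

Suppose $s\ge d/\eta$. Then $1/p_c\le2\alpha\nu<\nu$. Whenever $1/p<\nu$, we have $2\delta<1$, and we split the sum over $v$ where the last two terms of the minimum agree. Both parts are geometric, so

$$\Delta_p\lesssim\sum_kk^{-(1-2\delta)s/d}(L/N)^\delta\lesssim(\ln N/N)^\delta .$$

This is sufficient for $p\ge p_c$, including the case $r=\infty$. If $p<p_c$, choose $p'\in[p,p_c)$ with $1/p'<\nu$. Then $\Delta_p\le\Delta_{p'}\lesssim N^{-\alpha}$, because the exponent $\delta$ at $p'$ exceeds $\alpha$.

Suppose $s<d/\eta$. Then $2\nu\alpha p_c<1$, that is, $\delta<1/(2\nu p)$. Choose $\mu$ with
$$\min\{\alpha,\delta\}<\mu<\min\{1/2,\ 1/(2\nu p)\}.$$
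Using $\min(1,t)\le t^{2\mu}$, we get $\Delta_p\lesssim L(L/N)^\mu\lesssim\varphi_N$.

*The proof of (ii).* Choose $j$ with $2^{j(2\sigma+d+d/r)}\asymp N/\ln N$, and let $Q=[0,2^{-j})^d$. For a small $c$, the density $h_N=1+c|Q|^{-1/r}(1_Q-|Q|)$ belongs to $\mathcal H_r$. Its natural weight satisfies $I(Q)\lesssim N|Q|^{1+1/r}$.

Let $f_0\equiv1$ and $f_1=1+b2^{-j\sigma}\psi_Q$, with sample laws $P_0$ and $P_1$. As in Lemma 5, for a small $b=b(\zeta)$ we have $f_1\in\mathcal F$ and

$$P_1(\mathcal E)^2\le e^{Cb^2\ln N}P_0(\mathcal E)\le N^{\zeta/2}P_0(\mathcal E)$$

for every event $\mathcal E$. Also $V=\|f_1-1\|_p\asymp b(\ln N/N)^\delta$.

Take $\mathcal E=\{\|\hat f-1\|_p\ge V/2\}$. Markov's inequality gives $P_0(\mathcal E)\lesssim N^{-\zeta}/b$, so $P_1(\mathcal E)\le1/2$ for large $N$. The risk at $f_1$ is therefore at least $V/4$. □

## 5. Examples

**Example 1 (bounded background).** Let $h\le A$ and $\theta\le c<1$, as in [19]. Then $1-c\le w_0\le A$. So $w_0$ is regular, and $\rho(w_0)\asymp\rho(1)$ by Lemma 1. Theorem 2 and Lemma 4 give, for each such $h$,

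$$\mathcal R_n(\theta,h)^p\asymp\begin{cases}n^{-\alpha p},&pd<\eta(2s+d),\\ (\ln n/n)^{\alpha p}(\ln n)^{(1-\eta/q)_+},&pd=\eta(2s+d),\\ (\ln n/n)^{\delta p},&pd>\eta(2s+d),\end{cases}$$

where $\delta$ is computed with $r=\infty$. The estimator $\hat f^{\rm ad}$ attains these rates. This replaces the factor $(\ln n)^{3p/2}$ in [19, Theorem 3] by the exact one, and it requires no condition $s>d/\eta$.

**Example 2 (zeros and poles, any mixing ratio).** Suppose that $h$ itself satisfies (4). This holds, for instance, if $h(x)\asymp\prod_lx_l^{b_l}$ with all $|b_l|<1$. Since $(w_0)_Q\ge\max\{\theta h_Q,\varepsilon\}$,

$$\frac1{|Q|}\int_Qw_0^\gamma\le K(\theta h_Q)^\gamma+\varepsilon^\gamma\le(K+1)(w_0)_Q^\gamma .$$

Thus $\mathcal R_n(\theta,h)\asymp\rho(w_0)$, uniformly over all $n\ge1$ and $\theta\in[0,1)$.

**Example 3 (one fixed pole).** Let $h(x)\asymp|x|^{-d/r}$ with $1<r<\infty$, and let $\theta\ge\theta_0$ and $p\ne p_c$. The mean of $|x|^{-d/r}$ over a cube is comparable to its infimum there. Hence $w_0\asymp\bar w\asymp|x|^{-d/r}$. These weights satisfy

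$$y^r\Phi(y)\lesssim1,\qquad\int_Sw\lesssim|S|^{1-1/r}.$$

For $p\ne p_c$, these are the only consequences of the $L^r$ bound used in Lemma 4(i) and Theorem 4(i).

The lower bounds use a single triple. They need only $w_0\gtrsim v^{-1/r}$ on a union of level-$j$ cubes of volume $\asymp v$, and a cube with a corner at the origin provides this. Consequently

$$\mathcal R_n(\theta,h)\asymp N^{-\min\{\alpha,\delta\}},$$

and both parts of Theorem 4 hold for this $h$. The slower rates and the price of adaptation therefore occur for a background that does not depend on $n$.
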